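# Sharing a Removal Set Across Agents and Dimensions in the Fair Allocation of Indivisible Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the allocation of indivisible items among $n$ agents, each of whom evaluates bundles in $\ell$ nonnegative additive dimensions. Envy is excused by removing a few items from the envied bundle. Under weak simultaneous envy-freeness up to $c$ goods (weak sEF$c$), every agent–dimension pair picks its own removal set. Under strong sEF$c$, the $\ell$ dimensions of an agent share one. We ask how large a removal set must be when it is shared by any $t$ agent–dimension pairs, and whether one allocation can be good for every $t$.

For all $n,\ell\ge2$, we answer both questions up to absolute constant factors. A nondecreasing bound $f(t)$ can be guaranteed for all $1\le t\le n\ell$ at once exactly when $f(t)=\Omega(\min\{\sqrt{n\ell t},\,n\ell^2/f(1)\})$. In particular, one allocation achieves $O(\sqrt{n\ell t})$ for all $t$, which is the optimal worst-case order for both the weak and the strong notion. Sharing across agents, however, creates a conflict. A public removal set, serving all pairs, can be kept to $O(\ell\sqrt n)$ items per bundle, but it may need $\Omega(\min\{n\ell,\,n\ell^2/c\})$ items if the allocation must also be weak sEF$c$. The lower bounds hold for binary valuations. The upper bounds use the recent resolution of the Komlós conjecture and are achieved in polynomial time in the real-RAM model.

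## 1 Introduction

Envy-freeness is a basic requirement in the fair allocation of resources. It cannot always be met when the items are indivisible, so it is usually relaxed to *envy-freeness up to $c$ goods* (EF$c$) [14]. This notion tolerates envy that disappears once at most $c$ items are removed from the envied bundle. The removal set thus serves as an explanation that the allocator can offer to an envious agent.

In many applications, items are judged by several criteria. For example, a server has processing power, memory, and bandwidth. Kawase et al. [12] modeled this by giving each of $n$ agents an $\ell$-dimensional additive valuation, and they studied two versions of simultaneous EF$c$. In *weak sEF$c$*, the removal set may depend on the envious agent and on the dimension. In *strong sEF$c$*, it may depend on the agent but not on the dimension.

These are only two of many possible degrees of sharing. Suppose that an agent's true utility is an unknown monotone function of $t$ unknown criteria. It then suffices to have a removal set for every choice of $t$ of her dimensions. At the other extreme, the allocator may want to publish one removal set per bundle that satisfies every agent in every dimension. The proof in [12] that strong sEF$(n^2\ell^2)$ allocations exist in fact produces such public sets. This leads to the following question:

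> *How many items must be removed from a bundle to eliminate the envy of any $t$ agent–dimension pairs at once, and can one allocation give the best guarantee for every $t$?*

In this paper, we call an agent–dimension pair a *viewpoint*. We associate with an allocation $\mathbf A$ its *removal profile* $c_{\mathbf A}(t)$, the number of removals needed for the worst bundle and the worst set of $t$ viewpoints. For $n,\ell\ge2$, we determine all profiles that can be guaranteed, up to absolute constant factors.

### 1.1 Our Results

Throughout, valuations are nonnegative and additive. All lower bounds assume $n,\ell\ge2$ and use binary valuations.

We first show that $\Omega(\sqrt{n\ell t})$ removals may be necessary for every $t\le\ell$, even if the $t$ viewpoints belong to one agent (Theorem 8). For larger $t$, there is an obstruction that links different values of $t$. For all $c>0$ and $t\le n\ell$, there is an instance in which every weak sEF$c$ allocation has $c_{\mathbf A}(t)=\Omega(\min\{\sqrt{n\ell t},\,n\ell^2/c\})$ (Theorem 10).

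Next, we prove that for every integer $q\ge0$, every instance has an allocation with

$$c_{\mathbf A}(t)=O\bigl(q\ell+\min\{\sqrt{n\ell t},\ n\ell/q\}\bigr)\qquad\text{for all }1\le t\le n\ell,$$

where $n\ell/0=\infty$. It can be computed in polynomial time in the real-RAM model (Theorem 12).

Finally, we show that these bounds match. Up to constant factors, every nondecreasing bound that can be guaranteed is met by one choice of $q$ (Theorem 13). This has two contrasting consequences. The weak and strong notions are compatible: one allocation attains their optimal worst-case orders $\Theta(\sqrt{n\ell})$ and $\Theta(\ell\sqrt n)$ (Corollary 14). The weak and public notions are not compatible, and we determine their trade-off (Corollary 15). For example, let $\ell=n$. Taken separately, the optimal weak and public guarantees are $\Theta(n)$ and $\Theta(n^{3/2})$. Insisting on a weak guarantee of order $n$ raises the public one to order $n^2$.

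### 1.2 Related Work

The closest work is that of Kawase et al. [12], who extended the two-dimensional models of Bu et al. [3] and Barman et al. [2]. They showed that the optimal parameter for strong sEF$c$ is at most $n^2\ell^2$, and that for two agents it is at most $2\ell-1$ and at least of order $\ell$. Later papers on this model treat efficiency [13] and subsidies [18].

Weak sEF$c$ coincides with EF$c$ for $n$ groups of $\ell$ members. Manurangsi and Suksompong [17] proved by discrepancy theory that $c=O(\sqrt{n\ell})$ suffices. Dupré la Tour [7], building on Manurangsi and Meka [16], showed that this order is optimal for $\ell\ge2$. These results settle the case $t=1$. Taking the union of $t$ individual removal sets gives $c_{\mathbf A}(t)=O(t\sqrt{n\ell})$, which we improve by a factor of $\sqrt t$ for all $t$ at once.

For one dimension, removal sets common to all envious agents were studied by Conitzer et al. [5] and, as hidden goods, by Hosseini et al. [10]. In that case there is no trade-off, since it suffices to remove the first pick from each bundle of a round-robin allocation.

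We use several ideas from earlier work. Our lower-bound gadget combines the complementary valuations of [7] with the replicated items of [16]. Our algorithm starts with the pre-assignment step of [12]. As in [17], it pays for a discrepancy error by removing valuable items, and its rounding steps follow [6, 15]. Its discrepancy bound is the Komlós theorem of Guo et al. [8, 9]; see also Karingula and Lovett [11]. The main new ingredient is a system of item weights that makes the removal sets of different viewpoints overlap. These weights are analogous to Lewis weights [4], and we compute them by multiplicative updates [1].

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. An instance consists of agents $N=[n]$, dimensions $L=[\ell]$, a finite set $M$ of items, and valuations $v_i\colon M\to\mathbb Z_+^\ell$ for $i\in N$. It is *binary* if all values are $0$ or $1$. Every function on items is extended to sets by summation. An allocation $\mathbf A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles.

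Let $P=N\times L$ be the set of viewpoints, and let $D=|P|=n\ell$. For $p=(i,k)$, write $u_p(g)=v_i(g)_k$. We say that a set $X\subseteq A_j$ *settles* $p=(i,k)$ at $A_j$ if

$$u_p(A_i)\ge u_p(A_j\setminus X).$$

This holds automatically when $i=j$.

**Definition 1 (removal profile).** For $t\in[D]$, let $c_{\mathbf A}(t)$ be the least integer $c$ with the following property. For every $j\in N$ and every $T\subseteq P$ with $|T|\le t$, some $X\subseteq A_j$ with $|X|\le c$ settles all viewpoints of $T$ at $A_j$.

Clearly, $c_{\mathbf A}$ is nondecreasing.

**Definition 2 (weak, strong, and public sEF$c$).** An allocation $\mathbf A$ is *weak sEF$c$* [3, 12] if $c_{\mathbf A}(1)\le c$. It is *strong sEF$c$* [12] if, for all $i,j\in N$, some $X\subseteq A_j$ with $|X|\le c$ settles all of $\{i\}\times L$ at $A_j$. We call it *public sEF$c$* if $c_{\mathbf A}(D)\le c$.

In particular, $c_{\mathbf A}(\ell)\le c$ implies strong sEF$c$.

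**Definition 3 (attainable guarantee).** Fix $n$ and $\ell$. A function $f\colon[D]\to\mathbb R_{>0}$ is *attainable* if every instance with $n$ agents and $\ell$ dimensions has an allocation $\mathbf A$ with $c_{\mathbf A}(t)\le f(t)$ for all $t\in[D]$.

Our upper bounds use the following result.

**Theorem 4 (Guo et al. [8, 9]).** *There is an absolute constant $K$ such that every finite family of vectors $\xi_g\in\mathbb R^d$ with $\|\xi_g\|_2\le1$ admits signs $\varepsilon_g\in\{-1,1\}$ with $\|\sum_g\varepsilon_g\xi_g\|_\infty\le K$. For $K=8272$, such signs can be computed deterministically in polynomial time in the unit-cost real-RAM model.*

Below, "polynomial time" means time polynomial in the input length in this model. Apart from the calls to Theorem 4, our algorithm uses only rational numbers of polynomial bit length.

Fix $K=8272$ and $\Delta=36(K+1)$. The next lemma follows from Theorem 4 by the arguments of Lovász et al. [15] and of Doerr and Srivastav [6]. Its proof is given in the Appendix.

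**Lemma 5.** *Let $S$ be a finite set, and let $\xi\colon S\to\mathbb R^d$ satisfy $\|\xi(g)\|_2\le12$ for all $g\in S$. The following can be found in polynomial time.*

*(a) For any $x\in[0,1]^S$, a set $Y\subseteq S$ that contains every $g$ with $x(g)=1$ and satisfies $\|\xi(Y)-\sum_{g\in S}x(g)\xi(g)\|_\infty\le\Delta/3$.*

*(b) A partition $(S_1,\dots,S_n)$ of $S$ with $\|\xi(S_j)-\xi(S)/n\|_\infty\le\Delta$ for all $j\in[n]$.*

## 3 Non-Existence

In this section, we assume $n,\ell\ge2$. Our instances consist of many disjoint copies of one gadget. To add up the removals forced by different copies, we need them to occur in the same bundle. We therefore bound the *average* envy in a gadget rather than the maximum envy.

We use the following standard fact about random sign vectors, which is also proved in the Appendix.

**Lemma 6.** *For every positive integer $h$, there are an integer $b\ge h/128$ and vectors $\sigma_1,\dots,\sigma_h\in\{-1,1\}^b$ such that $\frac1h\sum_{r=1}^h|\langle\sigma_r,x\rangle|\ge\frac14\|x\|_2$ for all $x\in\mathbb R^b$.*

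Let $Q\subseteq N$ be nonempty and let $d$ be a positive integer. The *$(Q,d)$-gadget* is defined as follows. Apply Lemma 6 with $h=|Q|d$, and distribute the $h$ vectors so that each agent in $Q$ has $d$ of them. The gadget has $b$ types of items, with $\lfloor n/2\rfloor$ copies of each type. For each vector $\sigma$ of agent $i$, it occupies two dimensions of $i$. An item of type $\theta$ has value $(1+\sigma(\theta))/2$ in the first and $(1-\sigma(\theta))/2$ in the second. Items outside the gadget have value $0$ in both. In all our instances, unused dimensions are identically zero.

Given an allocation, let $s_j$ be the number of items of the gadget in $A_j$. For $i\in Q$ and $j\in N$, let $e_{ij}$ be the maximum of $u_p(A_j)-u_p(A_i)$ over the $2d$ viewpoints $p$ that $i$ has in the gadget. Since the values are binary, a set that settles a maximizing viewpoint at $A_j$ contains at least $e_{ij}$ items of the gadget.

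**Lemma 7.** *Let $i\in Q$ and $j\in N$ be independent and uniformly random. Every allocation satisfies*

$$\mathbb E[\,2e_{ij}+s_i-s_j\,]\ge\frac{\sqrt{|Q|d}}{204}.$$

*Proof.* Let $z_j\in\mathbb Z^b$ count the items of each type in $A_j$. Let $\varphi_i(x)$ be the average of $|\langle\sigma,x\rangle|$ over the $d$ vectors $\sigma$ of agent $i$. In the two dimensions associated with $\sigma$, the differences $u_p(A_j)-u_p(A_i)$ are $(s_j-s_i\pm\langle\sigma,z_j-z_i\rangle)/2$. Hence,

$$2e_{ij}+s_i-s_j\ge\varphi_i(z_j-z_i).$$

Let $j'\in N$ be a further independent uniform agent. The triangle inequality gives $\varphi_i(z_j-z_{j'})\le\varphi_i(z_j-z_i)+\varphi_i(z_{j'}-z_i)$. Together with Lemma 6, this yields

$$\mathbb E\,\varphi_i(z_j-z_i)\ge\frac12\,\mathbb E\,\varphi_i(z_j-z_{j'})\ge\frac18\,\mathbb E\|z_j-z_{j'}\|_2\ge\frac{\mathbb E\|z_j-z_{j'}\|_1}{8\sqrt b}.$$

For each type $\theta$, at least $\lceil n/2\rceil$ agents receive no copy. Therefore,

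$$\mathbb E|z_j(\theta)-z_{j'}(\theta)|\ge\frac{2\lceil n/2\rceil\lfloor n/2\rfloor}{n^2}\ge\frac49.$$

The expectation in the statement is thus at least $\sqrt b/18\ge\sqrt h/204$. ∎

We first let all agents take part in every gadget.

**Theorem 8.** *For $n,\ell\ge2$ and $t\in[\ell]$, there is a binary instance with the following property. For every allocation, there are distinct agents $i,j$ and a set of at most $t$ viewpoints of $i$ that cannot all be settled at $A_j$ by fewer than $\sqrt{n\ell t}/1500$ items.*

*Proof.* Let $r=\min\{t,\lfloor\ell/2\rfloor\}\ge t/3$ and $d=\lfloor\ell/(2r)\rfloor\ge\ell/(4r)$. Take $r$ copies of the $(N,d)$-gadget, on disjoint items and disjoint dimensions. This uses $2rd\le\ell$ dimensions per agent.

Since $Q=N$, we have $\mathbb E[s_i-s_j]=0$ in every gadget. Summing Lemma 7 over the gadgets $G$, we find $i$ and $j$ with

$$\sum_G e^G_{ij}\ge\frac{r\sqrt{nd}}{408}\ge\frac{\sqrt{n\ell r}}{816}\ge\frac{\sqrt{n\ell t}}{1500}.$$

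The sum is positive, so $i\ne j$. Choose a maximizing viewpoint of $i$ in each gadget. The gadgets are disjoint, so a set that settles these $r\le t$ viewpoints has at least $\sum_Ge^G_{ij}$ items. ∎

To obtain more than $\ell$ gadgets, we must assign different gadgets to different teams of agents. A team could then avoid envy by taking an extra share of its own gadgets, which corresponds to the term $s_i-s_j$ in Lemma 7. We let all other agents monitor this share, so that taking it damages the weak guarantee. Put $\delta=1/14000$.

**Lemma 9.** *For $n,\ell\ge2$ and $t\in[D]$, there is a binary instance in which every allocation satisfies*

$$c_{\mathbf A}(t)+\frac t\ell\,c_{\mathbf A}(1)\ge\delta\sqrt{n\ell t}.$$

*Proof.* If $t\le4\ell$, apply Theorem 8 with parameter $\min\{t,\ell\}\ge t/4$. The first term is then at least $\sqrt{n\ell t}/3000$. If $t\ge\ell^2$, apply Theorem 8 with parameter $1$. Since $t/\ell\ge\sqrt t$, the second term is then at least $\sqrt{n\ell t}/1500$.

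Now suppose that $4\ell<t<\ell^2$, so that $\ell\ge5$. Define $\rho=\lfloor t/(2\ell)\rfloor$, $r=\lfloor\ell/4\rfloor$, and $h=\lfloor n/\rho\rfloor$. Then

$$\frac t{4\ell}\le\rho\le\frac{\min\{n,\ell\}}2,\qquad r\ge\frac\ell8,\qquad h\ge\frac n{2\rho}\ge\frac{n\ell}t.$$

Choose disjoint teams $Q_1,\dots,Q_\rho\subseteq N$ of size $h$. For each $\alpha\in[\rho]$, create $r$ copies of the $(Q_\alpha,1)$-gadget on new items and disjoint dimensions, and let $M_\alpha$ be the set of their items. In addition, give every agent $\rho$ *counting dimensions*, where the $\alpha$th has value $1$ on $M_\alpha$ and $0$ elsewhere. Each agent uses at most $2r+\rho\le\ell$ dimensions.

Fix an allocation. The counting dimensions of agent $j$ give, for all $i$ and $\alpha$,

$$|A_i\cap M_\alpha|-|A_j\cap M_\alpha|\le c_{\mathbf A}(1).\tag{1}$$

Next, fix $j$. In each gadget $G$, choose a viewpoint attaining $\max_i e^G_{ij}$, where $i$ ranges over the team of $G$. This selects $\rho r\le t$ viewpoints with disjoint supports, and hence

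$$\sum_G\max_i e^G_{ij}\le c_{\mathbf A}(t).\tag{2}$$

Now sum Lemma 7 over all $\rho r$ gadgets. By (2), the terms $2e_{ij}$ contribute at most $2c_{\mathbf A}(t)$. By (1), the terms $s_i-s_j$ contribute at most $c_{\mathbf A}(1)$ for each team. Therefore,

$$2c_{\mathbf A}(t)+\rho\,c_{\mathbf A}(1)\ge\frac{\rho r\sqrt h}{204}\ge\frac{\sqrt{n\ell t}}{6528}.$$

Dividing by $2$ and using $\rho\le t/\ell$ proves the lemma. ∎

Put $\gamma=\delta^2/6$. Choosing the parameter of Lemma 9 according to the weak guarantee gives our main lower bound.

**Theorem 10.** *For $n,\ell\ge2$, $t\in[D]$, and any real $c>0$, there is a binary instance in which every allocation with $c_{\mathbf A}(1)\le c$ satisfies*

$$c_{\mathbf A}(t)\ge\gamma\min\{\sqrt{n\ell t},\ n\ell^2/c\}.$$

*Proof.* Let $\tau=\delta^2D\ell^2/(4c^2)$. If $\tau\ge1$, use the instance of Lemma 9 for $t'=\min\{t,\lfloor\tau\rfloor\}$. Since

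$$\frac{t'c}\ell\le\frac{c\sqrt{t'\tau}}\ell=\frac\delta2\sqrt{Dt'},$$

we obtain $c_{\mathbf A}(t')\ge\frac\delta2\sqrt{Dt'}$. If $\tau<1$, the same inequality holds for $t'=1$ in the instance of Theorem 8 with parameter $1$.

In both cases, $\min\{t,\tau/2\}\le t'\le t$. Thus,

$$c_{\mathbf A}(t)\ge c_{\mathbf A}(t')\ge\frac\delta2\min\Bigl\{\sqrt{Dt},\ \frac{\delta D\ell}{2\sqrt2\,c}\Bigr\}\ge\gamma\min\Bigl\{\sqrt{Dt},\ \frac{D\ell}c\Bigr\}.$$

This completes the proof. ∎

## 4 Existence and Computability

In this section, we construct allocations that match the lower bounds.

To apply Lemma 5, we must represent each item by a short vector. We give every item a weight $\mu(g)$, multiply each valuation $u_p$ by a scale $a_p$, and cap the result at $1/\mu(g)$. If $w_p(g)$ is the capped value, then viewpoint $p$ requests the removal of the fraction $\mu(g)w_p(g)$ of item $g$. In particular, an item is removed entirely whenever its value was capped. The scale $a_p$ is chosen so that the requested value covers the discrepancy error. Since all viewpoints use the same weights, the Cauchy–Schwarz inequality shows that the union of $t$ requests grows only like $\sqrt t$.

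The weights and the scales depend on each other. We resolve this by running multiplicative updates, and then taking the average of the weights and the median of the scales.

**Lemma 11.** *Let $R\subseteq M$ be nonempty, and let $B$ and $\beta_p$ $(p\in P)$ be positive rationals. In polynomial time, we can compute scales $a_p\in(0,\beta_p]$ and functions $\mu,w_p,z_p\colon R\to\mathbb Q_+$ and $x_p\colon R\to[0,1]$ such that the following hold for all $p\in P$ and $g\in R$:*

1. *$w_p(g)\le a_pu_p(g)$, with equality if $x_p(g)<1$;*
2. *$\sum_{p'\in P}w_{p'}(g)^2\le64$ and $\sum_{p'\in P}z_{p'}(g)^2\le4$;*
3. *if $a_p<\beta_p$, then $\sum_{g'\in R}x_p(g')w_p(g')\ge B/2$;*
4. *$\mu(R)=8DB$ and $z_p(R)\le4B$;*
5. *$x_p(g)\le4\sqrt{\mu(g)z_p(g)}$ and $x_p(g)\le4\beta_pu_p(g)\mu(g)$.*

*Proof.* Let $m=|R|$, and run Algorithm 1.

> **Algorithm 1: Computing weights and scales**
>
> Initialize $\lambda(g)\leftarrow1$ for all $g\in R$. For $s=1,\dots,m^2$, do the following.
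>
> 1. Set $\mu^s(g)\leftarrow4DB\bigl(\lambda(g)/\lambda(R)+1/m\bigr)$ for all $g\in R$.
> 2. For each $p\in P$, let $a_p^s$ be the first $a\in\{\beta_p,\beta_p/2,\beta_p/4,\dots\}$ such that $\sum_{g\in R}\mu^s(g)\min\{au_p(g),1/\mu^s(g)\}^2\le4B$.
> 3. Set $w_p^s(g)\leftarrow\min\{a_p^su_p(g),1/\mu^s(g)\}$ and $x_p^s(g)\leftarrow\mu^s(g)w_p^s(g)$ for all $p$ and $g$.
> 4. Set $F^s(g)\leftarrow\sum_{p\in P}w_p^s(g)^2$ and $\lambda(g)\leftarrow\lambda(g)\bigl(1+\lceil F^s(g)\rceil/m\bigr)$ for all $g$.

Note that $x_p^s(g)\in[0,1]$, and that $x_p^s(g)<1$ implies $w_p^s(g)=a_p^su_p(g)$. Halving $a$ reduces the sum in Step 2 by a factor of at most $4$. Hence,

$$\sum_{g\in R}x_p^s(g)w_p^s(g)\le4B,\quad\text{and this sum exceeds }B\text{ if }a_p^s<\beta_p.\tag{3}$$

Below, $\mathbb E$ denotes the average over the rounds $s\in[m^2]$.

**Bounding the average norm.** Summing (3) over $p$ gives $\sum_g\mu^s(g)F^s(g)\le4DB$. With $\lambda$ taken at the start of round $s$, this reads

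$$\sum_{g\in R}\Bigl(\frac{\lambda(g)}{\lambda(R)}+\frac1m\Bigr)F^s(g)\le1.$$

It follows that $\lceil F^s(g)\rceil\le m$, and that each round multiplies $\lambda(R)$ by at most $1+2/m$. Since $1+y\ge2^y$ for $y\in[0,1]$, the final values of $\lambda$ satisfy

$$2^{m\,\mathbb E[F^s(g)]}\le\lambda(g)\le\lambda(R)\le me^{2m}.$$

Therefore, for every $g\in R$,

$$\mathbb E[F^s(g)]\le\frac{\log_2m}m+2\log_2e\le4.\tag{4}$$

**Defining the output.** Let $a_p$ be a median of the numbers $a_p^s$. Thus, $a_p^s\le a_p$ in at least half of the rounds, and $a_p^s\ge a_p$ in at least half of the rounds. Suppressing the argument $g$, define

$$\mu=\mathbb E[\mu^s],\quad z_p=\mathbb E[x_p^sw_p^s],\quad x_p=\min\{1,4\mathbb E[x_p^s]\},\quad w_p=\min\{a_pu_p,4\mathbb E[w_p^s]\}.$$

**Verifying the properties.** For property 1, suppose that $x_p<1$. Then $x_p^s=1$ in fewer than a quarter of the rounds. So at least a quarter of the rounds have both $x_p^s<1$ and $a_p^s\ge a_p$, and in these rounds $w_p^s\ge a_pu_p$. Hence $4\mathbb E[w_p^s]\ge a_pu_p$, which gives $w_p=a_pu_p$.

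For property 2, Jensen's inequality and (4) give $\sum_p(\mathbb E[w_p^s])^2\le4$. It remains to note that $w_p\le4\mathbb E[w_p^s]$ and $z_p\le\mathbb E[w_p^s]$.

For property 3, let $I^s$ be the indicator of $a_p^s\le a_p$. We claim that, for every item,

$$x_pw_p\ge\mathbb E[I^sx_p^sw_p^s].\tag{5}$$

If $w_p=a_pu_p$, this follows from $I^sw_p^s\le w_p$ and $\mathbb E[x_p^s]\le x_p$. Otherwise, $w_p=4\mathbb E[w_p^s]$, and $x_p=1$ by property 1, so (5) holds again. Now suppose that $a_p<\beta_p$. Every round with $I^s=1$ has $a_p^s<\beta_p$, and these are at least half of the rounds. Summing (5) over the items and using (3) proves property 3.

Property 4 follows from Step 1 and (3). For property 5, the Cauchy–Schwarz inequality gives

$$\mathbb E[x_p^s]=\mathbb E[\mu^sw_p^s]\le\sqrt{\mathbb E[\mu^s]\,\mathbb E[\mu^s(w_p^s)^2]}=\sqrt{\mu z_p},$$

and $w_p^s\le\beta_pu_p$ gives $\mathbb E[x_p^s]\le\beta_pu_p\mu$.

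Finally, each $\lambda(g)$ is a product of at most $m^2$ fractions with denominator $m$ and numerator at most $2m$. Step 2 stops at the latest when $2Da^2\max_gu_p(g)^2\le1$. Hence, the number of operations and all bit lengths are polynomial. ∎

We now combine Lemma 11 with a pre-assignment of $q$ items per viewpoint. The pre-assigned items can also absorb the discrepancy error, which allows smaller scales and hence smaller requests.

**Theorem 12.** *There is an absolute constant $C$ such that, for every instance and every integer $q\ge0$, some allocation satisfies*

$$c_{\mathbf A}(t)\le C\bigl(q\ell+\min\{\sqrt{n\ell t},\ n\ell/q\}\bigr)\qquad\text{for all }t\in[D],$$

*where $n\ell/0=\infty$. Such an allocation can be found in polynomial time.*

*Proof.* Process the viewpoints in any order. Viewpoint $p$ takes a set $Z_p$ consisting of the $q$ remaining items of largest value $u_p$, or of all remaining items if fewer are left. Let $Z^{(j)}=\bigcup_{k\in L}Z_{(j,k)}$, so that $|Z^{(j)}|\le q\ell$. Let $R$ be the set of items left at the end.

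If $R=\emptyset$, the allocation $A_j=Z^{(j)}$ proves the theorem. Assume otherwise. Then

$$q\,u_p(g)\le u_p(Z_p)\qquad(p\in P,\ g\in R).\tag{6}$$

**The allocation.** Apply Lemma 11 with

$$B=8n\Delta,\qquad\beta_p=\frac{3\Delta}{1+u_p(Z_p)}.$$

Put $y_p(g)=x_p(g)w_p(g)$ and $\nu(g)=\min\{\mu(g),D\}$. Represent each $g\in R$ by the vector

$$\xi(g)=\bigl((w_p(g))_{p\in P},\ (y_p(g))_{p\in P},\ (z_p(g))_{p\in P},\ \nu(g)/D,\ 1\bigr).$$

By property 2, $\|\xi(g)\|_2^2\le64+64+4+1+1<12^2$. Let $(R_1,\dots,R_n)$ be the partition of $R$ given by Lemma 5(b), and set $A_j=Z^{(j)}\cup R_j$. By Lemma 5(b) and properties 3 and 4, for all $i,j\in N$ and $p\in P$,

$$w_p(R_j)\le w_p(R_i)+2\Delta,\qquad z_p(R_j)\le33\Delta,\qquad\nu(R_j)\le65\Delta D,\tag{7}$$

$$y_p(R_j)\ge3\Delta\quad\text{if }a_p<\beta_p.\tag{8}$$

**The removal set.** Fix $j\in N$ and a nonempty $T\subseteq P$ with $|T|\le t$. For $g\in R_j$, let $x(g)=\max_{p\in T}x_p(g)$. Apply Lemma 5(a) to $x$ and the same vectors $\xi(g)$ to obtain $Y\subseteq R_j$. Let $X=Z^{(j)}\cup Y$, so that $A_j\setminus X=R_j\setminus Y$.

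We show that $X$ settles every $p=(i,k)\in T$. Each $g\in R_j\setminus Y$ has $x_p(g)\le x(g)<1$. Hence, property 1 and (7) give

$$a_pu_p(A_j\setminus X)=w_p(R_j)-w_p(Y)\le a_pu_p(R_i)+2\Delta-w_p(Y).\tag{9}$$

If $a_p<\beta_p$, then by (8),

$$w_p(Y)\ge\sum_{g\in R_j}x(g)w_p(g)-\Delta\ge y_p(R_j)-\Delta\ge2\Delta.$$

In this case, (9) yields $u_p(A_j\setminus X)\le u_p(R_i)\le u_p(A_i)$. If $a_p=\beta_p$, then (9) yields

$$u_p(A_j\setminus X)\le u_p(R_i)+\tfrac23\bigl(1+u_p(Z_p)\bigr)<u_p(A_i)+1,$$

because $R_i$ and $Z_p$ are disjoint subsets of $A_i$. The values are integers, so again $u_p(A_j\setminus X)\le u_p(A_i)$.

**The size of the removal set.** Let $H=\{g\in R_j:\mu(g)>D\}$. By (7), $|H|\le65\Delta$. Outside $H$, we have $\mu=\nu$. By property 5, the Cauchy–Schwarz inequality, and (7),

$$\sum_{g\in R_j\setminus H}x(g)\le4\sum_{g\in R_j}\sqrt{\nu(g)\sum_{p\in T}z_p(g)}\le4\sqrt{65\Delta D\cdot33\Delta t}\le186\Delta\sqrt{Dt}.$$

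If $q\ge1$, then (6) implies $\beta_pu_p(g)\le3\Delta/q$ for all $p\in P$ and $g\in R$. The second part of property 5 then gives

$$\sum_{g\in R_j\setminus H}x(g)\le\frac{12\Delta}q\,\nu(R_j)\le780\Delta^2\,\frac Dq.$$

The last coordinate of $\xi$ ensures that $|Y|\le x(R_j)+\Delta$. Altogether,

$$|X|\le q\ell+66\Delta+780\Delta^2\min\{\sqrt{Dt},\ D/q\}.$$

Since $q\ell+\min\{\sqrt{Dt},D/q\}\ge1$, the theorem holds with $C=850\Delta^2$. By Lemmas 5 and 11, the allocation is computed in polynomial time, and so is $X$ for any given $j$ and $T$. ∎

## 5 Characterization of Attainable Guarantees

In this section, we combine the results of the previous two sections.

**Theorem 13.** *There are absolute constants $\gamma,\Gamma>0$ such that the following holds for all $n,\ell\ge2$ and every nondecreasing $f\colon[n\ell]\to\mathbb R_{>0}$. If $f$ is attainable, then*

$$f(t)\ge\gamma\min\Bigl\{\sqrt{n\ell t},\ \frac{n\ell^2}{f(1)}\Bigr\}\qquad\text{for all }t\in[n\ell].\tag{10}$$

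*Conversely, if (10) holds, then $\Gamma f$ is attainable.*

*Proof.* **(⇒)** For each $t$, apply Theorem 10 with $c=f(1)$.

**(⇐)** Let $f^*(t)$ denote the minimum in (10), and let $q=\lfloor f(1)/\ell\rfloor$. If $q=0$, then $n\ell^2/f(1)>D\ge\sqrt{Dt}$, so $f^*(t)=\sqrt{Dt}$. If $q\ge1$, then $D/q\le2n\ell^2/f(1)$. In both cases, $\min\{\sqrt{Dt},D/q\}\le2f^*(t)$. Theorem 12 therefore gives an allocation with

$$c_{\mathbf A}(t)\le C\bigl(f(1)+2f^*(t)\bigr)\le C(1+2/\gamma)f(t)$$

for all $t$. We may take $\Gamma=C(1+2/\gamma)$. ∎

The first consequence is that an allocator need not choose between the weak and the strong notion, or any degree of sharing between them.

**Corollary 14.** *Every instance has an allocation with $c_{\mathbf A}(t)\le C\sqrt{n\ell t}$ for all $t\in[n\ell]$. This allocation is both weak sEF$(C\sqrt{n\ell})$ and strong sEF$(C\ell\sqrt n)$. For $n,\ell\ge2$, each of these two guarantees, and the bound for each $t\le\ell$, is worst-case optimal up to a constant factor even when required on its own.*

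*Proof.* Apply Theorem 12 with $q=0$. Optimality follows from Theorem 8, where $t=1$ covers the weak notion and $t=\ell$ covers the strong notion. ∎

In contrast, public removal sets do force a choice. Note that the assumption on $c$ below is necessary up to a constant factor, by Theorem 8.

**Corollary 15.** *Let $n,\ell\ge2$ and $c\ge2C\sqrt{n\ell}$. Let $c'$ be the least integer such that every instance has an allocation that is both weak sEF$c$ and public sEF$c'$. Then*

$$c'=\Theta\Bigl(\max\Bigl\{\ell\sqrt n,\ \min\Bigl\{n\ell,\ \frac{n\ell^2}c\Bigr\}\Bigr\}\Bigr).$$

*Proof.* Theorem 10 with $t=D$ gives $c'\ge\gamma\min\{n\ell,n\ell^2/c\}>0$. A public sEF$c'$ allocation is also weak sEF$c'$, so the same theorem gives $c'\ge\gamma\min\{n\ell,n\ell^2/c'\}$. The latter implies $c'\ge\gamma\ell\sqrt n$.

For the upper bound, let $\eta=\min\{\sqrt n,\ c/(2C\ell)\}$, and apply Theorem 12 with $q=\lfloor\eta\rfloor$. Then $c_{\mathbf A}(1)\le Cq\ell+C\sqrt D\le c$. Moreover, $\min\{D,D/q\}\le\min\{D,2D/\eta\}$, whether or not $q=0$. Hence,

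$$c_{\mathbf A}(D)\le C\bigl(\ell\sqrt n+\min\{D,\ 2D/\eta\}\bigr).$$

Since $D/\eta=\max\{\ell\sqrt n,\ 2Cn\ell^2/c\}$, this is the claimed bound. ∎

## 6 Conclusion

In this paper, we measured the fairness of a multidimensional allocation by the number of removals needed to satisfy any $t$ viewpoints at once. For nonnegative additive valuations with $n,\ell\ge2$, we characterized the attainable guarantees up to absolute constant factors. The optimal orders for all $t\le\ell$ are achieved by one allocation. For larger $t$, the best attainable bound is determined by the guarantee required for a single viewpoint.

Our constants are large, and we have not tried to optimize them. Another direction is to prescribe an arbitrary family of sets of viewpoints that must share a removal set, rather than all sets of a given size. It also remains open whether a similar trade-off holds for chores or for non-additive valuations.

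## A Omitted Proofs

*Proof of Lemma 5.* (a) Let $\kappa\ge0$ be the least integer with $2^\kappa\ge|S|$. Round each $x(g)$ down to a multiple of $2^{-\kappa}$. This changes $\sum_gx(g)\xi(g)$ by at most $12$ in each coordinate.

For $r=\kappa,\dots,1$, apply Theorem 4 to the vectors $\xi(g)/12$ of those items for which $x(g)$ is an odd multiple of $2^{-r}$. For these items, replace $x(g)$ by $x(g)+\varepsilon_g2^{-r}$. Afterwards, all entries are multiples of $2^{-(r-1)}$ in $[0,1]$, and each coordinate of the sum has changed by at most $12K2^{-r}$.

At the end, $x$ is the indicator vector of a set $Y$. Entries equal to $1$ never change, and the total error is at most $12(K+1)=\Delta/3$.

(b) We split recursively. To divide a set $S'$ into $n'\ge2$ parts, apply (a) with the constant vector $\lfloor n'/2\rfloor/n'$. Then divide the resulting set $Y$ into $\lfloor n'/2\rfloor$ parts and $S'\setminus Y$ into $\lceil n'/2\rceil$ parts. If $S''$ is either of these two sets and $n''$ is its number of parts, then

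$$\Bigl\|\frac{\xi(S'')}{n''}-\frac{\xi(S')}{n'}\Bigr\|_\infty\le\frac\Delta{3n''},\qquad n'\ge\frac32n''.$$

Summing along the path from a final part $S_j$ up to $S$ gives

$$\|\xi(S_j)-\xi(S)/n\|_\infty\le\frac\Delta3\sum_{r\ge0}\Bigl(\frac23\Bigr)^r=\Delta.$$

Both constructions make polynomially many calls to Theorem 4. ∎

*Proof of Lemma 6.* If $h\le128$, take $b=1$ and $\sigma_r=1$ for all $r$. Otherwise, let $b=\lfloor h/64\rfloor\ge h/128$, and choose $\sigma_1,\dots,\sigma_h\in\{-1,1\}^b$ independently and uniformly.

For a unit vector $x$, the variable $W_x=\langle\sigma_1,x\rangle$ satisfies $\mathbb EW_x^2=1$ and $\mathbb EW_x^4\le3$. Hölder's inequality gives $1\le(\mathbb E|W_x|)^{2/3}\,3^{1/3}$, and so $\mathbb E|W_x|\ge1/\sqrt3>1/2$.

Let $\varepsilon_1,\dots,\varepsilon_h$ be further independent uniform signs. We apply the symmetrization inequality, and then the contraction inequality for the $1$-Lipschitz map $y\mapsto|y|$ [19, Lemmas 26.2 and 26.9]. With all suprema taken over unit vectors $x$, this gives

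$$
\begin{aligned}
\mathbb E\sup_x\Bigl(\mathbb E|W_x|-\frac1h\sum_r|\langle\sigma_r,x\rangle|\Bigr)
&\le\frac2h\,\mathbb E\sup_x\sum_r\varepsilon_r|\langle\sigma_r,x\rangle|
\le\frac2h\,\mathbb E\sup_x\sum_r\varepsilon_r\langle\sigma_r,x\rangle\\
&=\frac2h\,\mathbb E\Bigl\|\sum_r\varepsilon_r\sigma_r\Bigr\|_2
\le2\sqrt{\frac bh}\le\frac14.
\end{aligned}
$$

Hence, for some choice of the vectors, $\frac1h\sum_r|\langle\sigma_r,x\rangle|\ge\frac12-\frac14=\frac14$ for every unit vector $x$. The lemma follows by homogeneity. ∎
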